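# Distributed TD(0) with Private Rewards: The Exact Communication Cost of a Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Olshevsky proved two guarantees for TD(0) with a single averaging step. Agents who share their transitions but have private rewards incur only the variance of the team's temporal difference error. Agents who share their reward but sample independently divide the variance by their number $N$. We determine, with the leading constant, how much communication it takes to have both guarantees at once.

Suppose the agents see $T$ shared transitions and $T$ private transitions each, out of $n\gg T$ possible ones, and each may broadcast $B\gg\log T$ bits over any number of rounds. The optimal worst-case speedup over the first guarantee is asymptotically
$$1+N\rho+N(1-\rho)\min\Big\{1,\ \frac{B}{T\log_2(n/T)}\Big\},$$
where $\rho$ is the ratio of the team variance to the individual variance. Thus one-shot averaging, which sends $O(\log T)$ bits, is optimal among all protocols until the budget is a constant fraction of the raw data. Past that point, nothing is better than forwarding raw samples.

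## 1 Introduction

In many cooperative systems, such as road networks and teams of robots, each participant knows its own costs while the objective is the average cost. Evaluating a policy then involves two kinds of dispersed information: samples of the dynamics, and the rewards attached to those samples.

Liu and Olshevsky (2021) showed that either kind alone can be handled with almost no communication. In their *global state* model, the transitions are shared and the rewards are private. In their *local state* model, the reward function is shared and the transitions are private. In both, every agent runs temporal difference (TD) learning alone, and the results are averaged once.

The two guarantees are different. In the global state model, individual fluctuations cancel, and only the team variance $\bar\sigma^2$ appears in the error. In the local state model, the individual variance $\sigma^2$ is divided by $N$. A central learner holding all rewards and all samples gets both effects, and its variance term is $\bar\sigma^2/N$. The subject of this paper is whether the two theorems can be strengthened into one theorem with this term.

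### 1.1 Related Literature

**Upper bounds for distributed TD methods:** Doan et al. (2019) analyzed the global state model with a consensus step at every iteration. For identical agents, linear speedups under Markov sampling were obtained by Khodadadian et al. (2022) with periodic averaging and by Tian et al. (2024) with one-shot averaging. Compressed messages were treated by Dal Fabbro et al. (2023) and Mitra et al. (2023). Wang et al. (2023) and Mangold et al. (2024) allow the agents to have different rewards. What their bounds divide by $N$ is the noise level of the individual agents, so they do not capture cancellation within the team.

**Lower bounds in distributed reinforcement learning:** Ziomek et al. (2022) proved bit lower bounds for non-interactive protocols, with thresholds governed by the dimension. Salgia and Chi (2024) proved round and bit lower bounds for a class of federated Q-learning methods. These communication requirements do not grow with the sample size.

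**Communication complexity of estimation:** The Fisher information of distributed data under vanishing communication rates was studied by Amari (1989). Chakrabarti and Regev (2012) proved the linear lower bound for Gap-Hamming, and Hadar et al. (2019) found the exact constant for interactive estimation of a correlation. Gopalan et al. (2025) study when two parties can estimate an expectation more cheaply than by exchanging samples. Sawettamalya and Yu (2026) prove direct-sum bounds for gap-majority compositions. These two-party results are the closest relatives of our lower bound, although we do not invoke them.

We borrow three devices: bounding the Fisher information of a transcript (Hadar et al., 2019; Barnes et al., 2020), revealing side information to make inputs independent (Bar-Yossef et al., 2004), and exposing two inputs in opposite orders (Barak et al., 2013).

### 1.2 Our Contribution

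We find the asymptotic minimax error, as a function of the bit budget, in a model containing both models of Liu and Olshevsky. The lower bound holds for every interactive protocol, with no restriction on local computation. A combination of their two algorithms attains it, including the constant.

The result shows that the variance term $\bar\sigma^2/N$ is out of reach with little communication. When the agents' TD errors are uncorrelated, for example, the best speedup is $2$ for every $N$, unless each agent sends a constant fraction of its data. We also show that the obstacle persists on small state spaces, where the agents need only observe their rewards.

## 2 Preliminaries

This section fixes the problem class, the communication model and the algorithm.

### 2.1 Markov Decision Processes

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, kernel $\mathcal P$, discount factor $\gamma\in(0,1)$ and a fixed policy $\mu$. A *transition* is a triple $x=(s,a,s')$. We write $n$ for an upper bound on the number $|\mathcal S|^2|\mathcal A|$ of transitions. Agent $v\in[N]$ has a reward function $r_v(x)$, and the team reward is $\bar r=\frac1N\sum_v r_v$.

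**Assumption 1.** Under $\mu$, the states form an irreducible, aperiodic chain.

A *sample* is a transition in which $s$ is drawn from the stationary distribution, $a$ from $\mu$, and $s'$ from $\mathcal P$.

### 2.2 Temporal Difference Learning

Values are approximated by $\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^K$. All norms are Euclidean.

**Assumption 2.** $\|\phi(s)\|\le1$ for all $s$, and $E[\phi(s)\phi(s)^\top]\succeq\omega I$ for some $\omega>0$.

Taking traces gives $K\le1/\omega$. We set
$$\kappa=\frac1{(1-\gamma)\omega},\qquad \psi(x)=\phi(s)-\gamma\phi(s'),\qquad A=E[\phi(s)\psi(x)^\top].$$
With reward $r$ and samples $x_0,x_1,\dots$, the TD(0) iteration is
$$\theta(t+1)=\theta(t)+\alpha_t\big(r(x_t)-\psi(x_t)^\top\theta(t)\big)\phi(s_t),\qquad \theta(0)=0. \tag{1}$$
The fixed point for agent $v$ is $\theta_v^*=A^{-1}E[r_v(x)\phi(s)]$. The goal is to estimate the team fixed point $\theta^*=\frac1N\sum_v\theta_v^*$. Let $\delta_v(x)=r_v(x)-\psi(x)^\top\theta_v^*$ and $\bar\delta=\frac1N\sum_v\delta_v$.

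**Assumption 3.** $E[\bar\delta^2]\le\bar\sigma^2$, $\ \frac1N\sum_vE[\delta_v^2]\le\sigma^2$, and $\|\theta_v^*\|\le1$ for all $v$.

By Jensen's inequality we may take $0<\bar\sigma\le\sigma$. Define
$$\rho=\bar\sigma^2/\sigma^2.$$
Identical rewards correspond to $\rho=1$, and uncorrelated TD errors to $\rho=1/N$.

### 2.3 A Model with Both Global and Local States

There are $T_0$ *shared* samples, seen by everybody, and $T$ *private* samples for each agent. All samples are independent. Agent $v$ knows the function $r_v$. The kernel is unknown, while $\mathcal S,\mathcal A,\mu,\phi,\gamma,\omega,\sigma,\bar\sigma$ are public.

A *$B$-bit protocol* uses a public board and public random coins. The board and the coins determine who writes next and when to stop. Each bit is an arbitrary function of what its writer knows. On every input, each agent writes at most $B$ bits. The output $\hat\theta$ is a function of the board, the coins and the shared samples.

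This is the server model with free downloads. It can also simulate any fixed schedule of messages between neighbors in a graph.

Let $\mathcal R(T_0,T,n,B)$ be the infimum over $B$-bit protocols of the worst-case value of $E\|\hat\theta-\theta^*\|^2$. The worst case is over all instances with at most $n$ transitions that satisfy Assumptions 1–3.

Our algorithm forwards $m$ samples per agent. Its error is governed by the effective sample size
$$T_{\rm eff}(m)=T_0+Nm+\rho N(T-m).$$
In this count, a sample known to everybody is worth $1$ and a sample that stays private is worth $\rho$.

---

**Algorithm 1: TD(0) with forwarding, for an integer $0\le m\le T$**

1. Each agent posts the multiset of its first $m$ private transitions. The public coins put each multiset in uniformly random order. With the shared samples, these form a common list of length $T_0+Nm$.
2. Agent $v$ runs (1) with reward $r_v$ on the common list, obtaining $\theta_v^{\rm gl}$.
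3. Agent $v$ runs (1) afresh with reward $r_v$ on its other $T-m$ samples, obtaining $\theta_v^{\rm lc}$.
4. Return $\hat\theta=\frac1N\sum_vu_v$, where
$$u_v=\frac{(T_0+Nm)\,\theta_v^{\rm gl}+\rho N(T-m)\,\theta_v^{\rm lc}}{T_{\rm eff}(m)}.$$

---

For $m=0$, this is one-shot averaging of a weighted combination of the two algorithms of Liu and Olshevsky.

**Message complexity:** Step 1 costs each agent $\lceil\log_2\binom{n+m-1}{m}\rceil$ bits. Step 4 can be implemented, up to a negligible rounding error, with at most
$$B_0=\omega^{-1}\big\lceil\log_2\big(6N(T_0+T)\big)\big\rceil$$
bits per agent.

### 2.4 Why This Model?

Taking $T=0$ gives the global state model. Taking $T_0=0$ with equal rewards gives the local state model. Taking $T_0=0$ with unequal rewards gives federated policy evaluation with common dynamics and heterogeneous rewards.

The choice $T_0=T$ gives the agents the resources of both original models. In that case we define the *optimal speedup* as
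$$\frac{\kappa^2\bar\sigma^2/T}{\mathcal R(T,T,n,B)}.$$
The numerator is the leading term of the global state guarantee, with the constant from Theorem 1 below.

Letting the agents know their reward functions only strengthens a lower bound. Algorithm 1 uses this knowledge only on forwarded samples.

## 3 Convergence Analysis and a Matching Lower Bound

We state the upper bound first. All proofs are in the supplementary information.

### 3.1 Distributed TD(0) with Forwarding

**Theorem 1.** Suppose Assumptions 1–3 hold. Let $\varepsilon\in(0,1/2]$, and run Algorithm 1 with
$$\alpha_t=\frac{\kappa}{(1-\varepsilon)(t+\tau+1)},\qquad \tau=\frac{2\kappa}{\varepsilon^2}.$$

(a) With an exact average in step 4,
$$E\|\hat\theta-\theta^*\|^2\le\frac{\kappa^2\bar\sigma^2}{(1-\varepsilon)^3\,T_{\rm eff}(m)}+\frac{2(1+N\rho)^2\tau^2}{T_{\rm eff}(m)^2}.$$

(b) Step 4 can be carried out with at most $B_0$ bits per agent and an output in $[-1,1]^K$. This adds at most $\sqrt K/(T_0+T)$ to the root mean squared error.

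For $T_0=0$ and $\rho=1$, the leading term approaches $\kappa^2\sigma^2/(NT)$ as $\varepsilon\to0$. This is smaller by a factor of $8$ than the leading term in Theorem 2(c) of Liu and Olshevsky.

### 3.2 Arbitrary Protocols

The next theorem is our main result.

**Theorem 2.** Fix $N\ge2$, $\gamma$, $\omega$, $\sigma$ and $\bar\sigma$. Suppose that $1/\omega$ is an integer, and that $N$ is even or $\rho\ge1/N^2$. Let $T\to\infty$, with $T_0$, $n$ and $B$ depending on $T$.

(a) If $n/T\to\infty$, then
$$\mathcal R(T_0,T,n,B)\ge(1-o(1))\frac{\kappa^2\bar\sigma^2}{T_{\rm eff}(m)},\qquad m=\min\Big\{T,\ \frac{B}{\log_2(n/T)}\Big\}.$$

(b) If $n\to\infty$ and $B=o(\min\{n,T\})$, the same bound holds with $m=0$.

Both bounds hold even if all rewards are bounded by $\sigma$, the stationary distribution is known to be uniform, and the final estimator is given every reward function after the communication ends.

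The two arithmetic conditions can be dropped at a small cost by passing to a subclass. Rounding $1/\omega$ down loses at most a factor of $4$. If $N$ is odd and $\rho<1/N^2$, replacing $\sigma$ by $N\bar\sigma$ adds at most $1/N$ to the bound on the speedup.

**Corollary 1.** In the setting of Theorem 2, suppose that $T_0=O(T)$ and $B\ge B_0$. Then both bounds are asymptotic equalities. In particular, if $T_0=T$ and $n/T\to\infty$, the optimal speedup is
$$1+N\rho+N(1-\rho)\min\Big\{1,\ \frac{B}{T\log_2(n/T)}\Big\}+o(1).$$

Between $B_0=O(\log T)$ bits and $o(T\log(n/T))$ bits, communication therefore has no first-order value. Beyond that range, the speedup grows linearly in $B$ until all the data have been sent.

**Comparison to earlier work:** A method that transmits a parameter vector at every step, with $O(\log T)$ bits per coordinate, uses $O(T\log T)$ bits. If $\log n/\log T\to\infty$, its worst-case error is asymptotically no smaller than that of Algorithm 1 with $m=0$. This covers consensus, gradient tracking and control variate methods.

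For $T_0=0$, the minimax error in this range is $(1+o(1))\kappa^2\sigma^2/(NT)$. So the appearance of individual variances in analyses of heterogeneous federated TD is unavoidable. For even $N$, all agents in our hard instances have the same fixed point, so the obstacle is unrelated to client drift.

**Idea of the proof:** Take $N$ even. With probability $\rho$, a transition is of *common interest* and pays every agent the same amount $\pm\sigma$. Otherwise it is a *zero-sum transfer*, paying $\sigma$ to half of the agents and $-\sigma$ to the rest. Only the first kind carries information about $\theta^*$, but an agent's own reward looks the same in both cases. The agent can learn the type of a sample by naming it to the others. We prove that no cheaper method exists, even one that treats all samples together.

The last result shows that the gap remains when rewards are only observed, as they are in the original paper.

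**Corollary 2.** Fix the parameters as in Theorem 2. Let $T_0=T$, $n\le T/(6\ln T)$ and $n/\ln T\to\infty$. Suppose agent $v$ sees $r_v$ only on the shared samples and its own private samples. Restrict to instances in which every transition carrying a nonzero reward has probability at least $1/(2n)$. Then the optimal speedup tends to

- $1+N\rho$, if $B_0\le B=o(n)$;
- $1+N$, if $B\ge B_0+n\lceil\log_2(T+1)\rceil$.

## 4 Conclusion

The two guarantees for one-shot averaging combine to a speedup of $1+N\rho$. On large state spaces, any further speedup costs exactly as many bits as forwarding the corresponding samples.

Our lower bounds are asymptotic in $T$, with the other problem constants fixed. We have not determined the exact curve when $n=O(T)$ and $B$ is of order $n$, or when the agents also pay for the bits they receive.

---

# Supplementary Information

Section A collects three tools. Sections B, C and D prove the two theorems and the corollaries.

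## A Notations and Preliminary Results

For a random vector, $\operatorname{Var}$ denotes the trace of the covariance matrix. The standard basis of $\mathbb R^K$ is $\mathbf e_1,\dots,\mathbf e_K$. Mutual information is measured in nats, and Pinsker's inequality reads $\mathrm{TV}^2\le\mathrm{KL}/2$.

### A.1 A Single Run of TD(0)

The following is the usual mean-square analysis (Bhandari et al., 2018; Lakshminarayanan and Szepesvári, 2018), arranged to preserve the leading constant.

**Lemma 1.** Suppose Assumptions 1–2 hold. Let a reward $r$ have fixed point $\theta^\circ$ with $\|\theta^\circ\|\le1$, and let $\delta=r-\psi^\top\theta^\circ$. Run (1) on independent samples with the step-sizes of Theorem 1, and put $\Delta_t=\theta(t)-\theta^\circ$. Then
$$t^2E\|\Delta_t\|^2\le\tau^2+\frac{t\,\kappa^2E[\delta^2]}{(1-\varepsilon)^3},\qquad t\,\|E\Delta_t\|\le\tau.$$

*Proof.* Fix $u\in\mathbb R^K$ and write $V=\phi(s)^\top u$ and $V'=\phi(s')^\top u$. Stationarity gives $E[V'^2]=E[V^2]$. Hence
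$$u^\top Au=E[V^2]-\gamma E[VV']\ge\|u\|^2/\kappa,\qquad E\|\phi\psi^\top u\|^2\le E(V-\gamma V')^2\le2u^\top Au. \tag{2}$$

The error satisfies $\Delta_{t+1}=\Delta_t+\alpha_t(\delta\phi-\phi\psi^\top\Delta_t)$, with $E[\delta\phi]=0$. Apply (2) and the inequality $\|a+b\|^2\le\|a\|^2/(1-\varepsilon)+\|b\|^2/\varepsilon$. This gives
$$E\|\Delta_{t+1}\|^2\le E\|\Delta_t\|^2-2\alpha_t\Big(1-\frac{\alpha_t}{\varepsilon}\Big)E[\Delta_t^\top A\Delta_t]+\frac{\alpha_t^2E[\delta^2]}{1-\varepsilon}.$$
Since $\alpha_t\le\varepsilon^2$, the first two terms total at most $\big(1-\frac2{t+\tau+1}\big)E\|\Delta_t\|^2$. This factor is at most $\big(\frac{t+\tau}{t+\tau+1}\big)^2$, so
$$(t+\tau+1)^2E\|\Delta_{t+1}\|^2\le(t+\tau)^2E\|\Delta_t\|^2+\frac{\kappa^2E[\delta^2]}{(1-\varepsilon)^3}.$$
Summing proves the first claim.

For the second, $E\Delta_{t+1}=(I-\alpha_tA)E\Delta_t$. By (2) and Jensen's inequality, $\|Au\|^2\le2u^\top Au$. Therefore
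$$\|(I-\alpha_tA)u\|^2\le\Big(1-\frac{2\alpha_t(1-\alpha_t)}{\kappa}\Big)\|u\|^2\le\Big(\frac{t+\tau}{t+\tau+1}\Big)^2\|u\|^2.$$
Iterating gives $(t+\tau)\|E\Delta_t\|\le\tau$. ∎

### A.2 The Variance of an Inner Product

**Lemma 2.** Let $X=(X_1,\dots,X_M)$ and $U=(U_1,\dots,U_M)$ be independent and finite-valued, with each $X_j$ real. The coordinates within each vector may be dependent. Let $Y_j$ be a real function of $U_j$, let $k:[M]\to[K]$, and put $H=\sum_j\mathbf e_{k(j)}X_jY_j$. Then
$$E\operatorname{Var}(H\mid X)\ge\sum_jE\big[\operatorname{Var}(X_j\mid X_{<j})\operatorname{Var}(Y_j\mid U_{>j})\big].$$

*Proof.* Define
$$a_j=X_j-E[X_j\mid X_{<j}],\qquad b_j=Y_j-E[Y_j\mid U_{>j}],\qquad D=\sum_j\mathbf e_{k(j)}a_jb_j.$$
By independence, the right-hand side of the lemma is $S=\sum_jE[a_j^2]E[b_j^2]$. We have $E[D\mid X]=0$, and $E\|D\|^2=S$ because the $a_j$ are orthogonal. Moreover,
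$$E\langle H,D\rangle=\sum_{i,j}\langle\mathbf e_{k(i)},\mathbf e_{k(j)}\rangle\,E[X_ia_j]\,E[Y_ib_j].$$
Here $E[X_ia_j]=0$ for $i<j$, and $E[Y_ib_j]=0$ for $i>j$. The diagonal terms sum to $S$. By Cauchy–Schwarz,
$$S=E\langle H-E[H\mid X],D\rangle\le\sqrt{S\cdot E\operatorname{Var}(H\mid X)}.\qquad∎$$

### A.3 The van Trees Inequality

We use the following form of the van Trees inequality (Gill and Levit, 1995). Let $O$ take finitely many values, with probabilities that are positive and smooth in $\eta\in[-\eta_0,\eta_0]^K$. Let $\mathcal F$ be the trace of its Fisher information matrix. Draw the coordinates of $\eta$ independently from the squared-cosine density on $[-\eta_0,\eta_0]$, whose Fisher information is below $10/\eta_0^2$. Then every estimator satisfies
$$E\|\hat\eta(O)-\eta\|^2\ge\frac{K^2}{E\mathcal F+10K/\eta_0^2}. \tag{3}$$

## B Proof of Theorem 1

**Proof of part (a):** Putting the multiset of an i.i.d. sequence in random order gives an i.i.d. sequence. So the common list is i.i.d., and it is independent of the samples that were not forwarded.

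Iteration (1) is linear in the pair $(r,\theta)$. As Liu and Olshevsky observed, the average $\bar\theta^{\rm gl}=\frac1N\sum_v\theta_v^{\rm gl}$ is therefore the TD(0) iterate for $\bar r$. We have
$$T_{\rm eff}(m)(\hat\theta-\theta^*)=(T_0+Nm)(\bar\theta^{\rm gl}-\theta^*)+\rho\sum_v(T-m)(\theta_v^{\rm lc}-\theta_v^*).$$
The $N+1$ terms on the right are independent. By Lemma 1, their sum has a mean of norm at most $(1+N\rho)\tau$, and variance at most
$$(1+N\rho^2)\tau^2+\frac{\kappa^2}{(1-\varepsilon)^3}\Big((T_0+Nm)\bar\sigma^2+\rho^2N(T-m)\sigma^2\Big).$$
Since $\rho\sigma^2=\bar\sigma^2$, the last bracket equals $\bar\sigma^2T_{\rm eff}(m)$. Adding the squared mean proves the claim.

**Proof of part (b):** Each agent rounds each coordinate of $u_v$ to the nearest multiple of $1/(T_0+T)$ and posts it modulo $6N$. This takes at most $B_0$ bits.

Let $y$ be the $k$-th coordinate of the average of the rounded vectors. The board determines $y$ modulo $6$. Take the representative in $[-3,3)$ and clip it to $[-1,1]$.

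If $|y-\theta_k^*|<2$, the representative is $y$, and clipping does not increase the error. Otherwise the clipped value has error at most $2\le|y-\theta_k^*|$. So only the rounding can increase the error, and it moves the average by at most $\sqrt K/(T_0+T)$. ∎

## C Proof of Theorem 2

Fix $\varepsilon\in(0,1/4)$ and set
$$K=1/\omega,\qquad \eta_0=\big(\varepsilon(T_0+T)\big)^{-1/2}.$$
Throughout, $T$ is sufficiently large. In particular, $\eta_0\le1/2$. All asymptotic estimates are uniform over protocols and over the parameter $\eta$ introduced below.

Decreasing $n$ shrinks the problem class. In part (b) we may therefore assume $n\le T$.

### C.1 The Hard Instances

Let $q=\lfloor\sqrt n/(2K)\rfloor$. There is one action. The states are triples $(k,i,z)\in[K]\times[q]\times\{\pm1\}$, with features $\phi(k,i,z)=\mathbf e_k$. There are $(2Kq)^2\le n$ transitions.

We call $k$ the *block* of a state. A *cell* is a triple $(k,i,i')\in[K]\times[q]^2$. Number the cells $j=1,\dots,M$, and write $k(j)$ for the block of cell $j$. Then $n/(16K)\le M=Kq^2\le n$.

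Draw a table $\zeta=(\zeta_{v,j})\in\{\pm1\}^{N\times M}$ with i.i.d. columns, and put $h_j=\frac1N\sum_v\zeta_{v,j}$. The law of a column is a mixture of two distributions:

- the uniform distribution on the two constant vectors, for which $h_j^2=1$;
- the uniform distribution on vectors whose sum has absolute value at most $1$, for which $h_j^2=0$ if $N$ is even and $h_j^2=1/N^2$ if $N$ is odd.

By the hypothesis on $N$ and $\rho$, we can choose the mixture weights so that $E[h_j^2]=\rho$. The law is exchangeable, so $E[h_j\zeta_{v,j}]=\rho$. It is also symmetric under a change of sign, so
$$E[h_j\mid\zeta_{v,j}]=\rho\,\zeta_{v,j},\qquad \operatorname{Var}(h_j\mid\zeta_{v,j})=\rho(1-\rho). \tag{4}$$

Let $\eta\in[-\eta_0,\eta_0]^K$. For $j=(k,i,i')$, the move from $(k,i,z)$ to $(k,i',z')$ has probability and rewards
$$\frac{1+\eta_kh_jzz'}{2q},\qquad r_v=(1-\varepsilon)\sigma\,\zeta_{v,j}\,zz'.$$
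Moves between blocks have probability zero and reward zero. Knowing $r_v$ is the same as knowing row $\zeta_v$ of the table.

The kernel is doubly stochastic, and we draw $s$ from its uniform stationary distribution. Then $E[\phi\phi^\top]=\omega I$ and $A=(1-\gamma)\omega I$. It follows that $(1-\gamma)\theta^*_{v,k}=E[r_v\mid k]$ and $\delta_v=r_v-E[r_v\mid k]$. If $\rho_k$ denotes the average of $h_j^2$ over the cells of block $k$, then
$$\theta_k^*=\frac{(1-\varepsilon)\sigma\rho_k}{1-\gamma}\,\eta_k. \tag{5}$$

Call $\zeta$ *typical* if $|\rho_k-\rho|\le\varepsilon\rho$ for every $k$. Since $q\to\infty$, this has probability $1-o(1)$. For a typical table,
$$E[\delta_v^2]\le(1-\varepsilon)^2\sigma^2,\qquad E[\bar\delta^2]\le(1-\varepsilon)^2(1+\varepsilon)\bar\sigma^2,\qquad \|\theta_v^*\|\le\frac{\sqrt K\sigma\eta_0}{1-\gamma}.$$
So Assumption 3 holds with strict inequalities.

For $K>1$ this chain is reducible. To meet Assumption 1, mix the kernel with the uniform kernel, giving the latter weight $\lambda>0$. The stationary distribution stays uniform, so Assumption 2 holds. By continuity, Assumption 3 holds for small $\lambda$, and the perturbed fixed point $\theta_\lambda^*$ tends to $\theta^*$.

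The error of any protocol on the perturbed instance is at least
$$(1-\lambda)^{T_0+NT}E\|\hat\theta-\theta_\lambda^*\|^2,$$
where the expectation is under the unperturbed instance. Let $\lambda\to0$ and apply Fatou's lemma. The worst-case error of the protocol is then at least its error on any unperturbed instance with a typical table. We work with these instances from now on.

Give $\eta$ the prior of Section A.3, and draw $\zeta$ independently, conditioned on being typical. It suffices to bound the resulting Bayes risk. By fixing the best value of the coins, we may assume that the protocol is deterministic.

In Sections C.2–C.5, $\eta$ is fixed and $\zeta$ has its **unconditioned** law.

### C.2 The Fisher Information of the Board

A sample is equivalent to a triple $(J,z,\xi)$, where $J$ is its cell and $\xi=zz'$. Given $\zeta$, the cell $J$ and the sign $z$ are independent and uniform, and $\xi$ has conditional mean $\eta_{k(J)}h_J$.

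Let $\Pi$ be the final content of the board, and let $O$ consist of $\Pi$ and the shared samples. For a given table, let $\mathcal F(\zeta,\eta)$ be the trace of the Fisher information of $O$ about $\eta$. Summing over the private samples of agent $v$, define
$$H_v=\sum_{t=1}^T\mathbf e_{k(J_t)}h_{J_t}\xi_t,\qquad L_v=E\operatorname{Var}(H_v\mid\zeta,O).$$
The next lemma shows that $L_v$ measures the information that agent $v$ fails to convey.

**Lemma 3.** $\ E_\zeta\mathcal F(\zeta,\eta)\le\rho T_0+\sum_v(\rho T-L_v)+5\eta_0(T_0+NT)$.

*Proof.* The score of one sample is
$$g=\mathbf e_{k(J)}\frac{h_J\xi}{1+\eta_{k(J)}h_J\xi}.$$
It has mean zero given $\zeta$, and
$$E\|g\|^2=E\frac{h_J^2}{1-\eta_{k(J)}^2h_J^2}\le\rho+\eta_0,\qquad \|g-\mathbf e_{k(J)}h_J\xi\|\le2\eta_0.$$
Let $G_0$ be the total score of the shared samples, and $G_v$ that of the private samples of agent $v$. The score of $O$ is $G_0+\sum_vE[G_v\mid\zeta,O]$.

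Fix $\zeta$ and the shared samples. The private inputs that produce a given board form a product set, because each bit constrains only its writer's input. The agents' private samples are therefore still independent given $(\zeta,O)$. For distinct $v,w\in\{0,\dots,N\}$, this gives
$$E\big\langle E[G_v\mid\zeta,O],E[G_w\mid\zeta,O]\big\rangle=E\langle G_v,G_w\rangle=0.$$
Consequently,
$$E_\zeta\mathcal F=E\|G_0\|^2+\sum_{v=1}^N\big(E\|G_v\|^2-E\operatorname{Var}(G_v\mid\zeta,O)\big).$$

Given $\zeta$, the difference $G_v-H_v$ is a sum of $T$ independent vectors of norm at most $2\eta_0$. Further conditioning cannot increase expected variance, so $E\operatorname{Var}(G_v-H_v\mid\zeta,O)\le4\eta_0^2T$. In the same way, $L_v\le T$. The triangle inequality now gives
$$E\operatorname{Var}(G_v\mid\zeta,O)\ge L_v-4\eta_0T,$$
and the lemma follows. ∎

### C.3 Separating One Agent from the Others

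Fix an agent $v$. Let $Z$ consist of the whole table and the private samples of the other agents. The samples of agent $v$ depend weakly on $Z$. We remove this dependence by revealing side information.

A *decoupling* is a pair of finite-valued variables $W_0$ and $U=(U_1,\dots,U_M)$, possibly on an enlarged probability space, with three properties:

1. $W_0$ determines $\zeta_v$ and the shared samples, and $(W_0,U)$ determines the private samples of agent $v$.
2. Given $W_0$, the variables $U$ and $Z$ are independent.
3. $H_v$ equals $\sum_j\mathbf e_{k(j)}h_jY_j$ plus a function of $(W_0,\zeta)$, where $Y_j$ is a function of $U_j$.

Put $W=(W_0,\Pi)$. Let $d_j$ be the total variation distance between the law of $h_j$ given $(h_{<j},W)$ and its law given $\zeta_{v,j}$.

**Lemma 4.** Every decoupling satisfies
$$L_v\ge\sum_jE\Big[\big(\rho(1-\rho)-4d_j\big)_+\operatorname{Var}(Y_j\mid U_{>j},W)\Big], \tag{6}$$
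$$\sum_jE[d_j^2]\le\tfrac12\big(I(h;W_0\mid\zeta_v)+NB\big), \tag{7}$$
$$I(U;\Pi\mid W_0)\le B\ln2. \tag{8}$$

*Proof.* Given $W_0$, each value of $\Pi$ corresponds to a product set in $(U,Z)$. So $U$ and $Z$ are independent given $W$. Since $W$ determines $O$, we have $L_v\ge E\operatorname{Var}(H_v\mid\zeta,W)$. Apply Lemma 2 conditionally on $W$, with $X=h$. This yields
$$L_v\ge\sum_jE\big[\operatorname{Var}(h_j\mid h_{<j},W)\operatorname{Var}(Y_j\mid U_{>j},W)\big].$$
For each $a\in[-1,1]$, the function $(h_j-a)^2$ takes values in $[0,4]$. Changing the law of $h_j$ by $d_j$ in total variation therefore lowers its variance by at most $4d_j$. Together with (4), this proves (6).

Given $\zeta_v$, the variables $h_j$ are independent. Pinsker's inequality and the chain rule give $\sum_jE[d_j^2]\le\frac12I(h;W\mid\zeta_v)$. The board takes at most $2^{NB}$ values, which proves (7).

Finally, property 2 gives $I(U;\Pi\mid W_0)\le I(U;\Pi\mid W_0,Z)$. Once $(W_0,Z)$ is fixed, the protocol branches only at the bits of agent $v$. So at most $2^B$ boards are possible, which proves (8). ∎

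### C.4 Large State Spaces

**Lemma 5.** Under the conditions of Theorem 2(a), $\ L_v\ge\rho(1-\rho)(T-m)-5\varepsilon T$.

*Proof.* The claim is trivial if $m=T$. So assume that $B=m\log_2(n/T)$ with $m<T$.

*The decoupling.* Generate the samples of agent $v$ as follows. Mark each time independently with probability $\eta_0$. Draw $J_t$ and $z_t$ uniformly. At an unmarked time, let $\xi_t$ be a fair sign. At a marked time, let it have mean $\eta_{k(J_t)}h_{J_t}/\eta_0$. This produces the correct law.

Let $W_0$ consist of $\zeta_v$, the shared samples, all the $z_t$, the marks, and the marked samples. Let $U_j$ list the unmarked times with $J_t=j$, together with their signs $\xi_t$. Let $Y_j$ be the sum of these signs. This is a decoupling.

Given $\zeta$, each shared sample has divergence at most $\eta_0^2$ from its law at $\eta=0$. The only other part of $W_0$ that can be informative about $h$, given $\zeta_v$, is the list of marked signs. Hence
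$$I(h;W_0\mid\zeta_v)\le T_0\eta_0^2+\eta_0T\ln2\le1/\varepsilon+\eta_0T\le T.$$
By (7),
$$\sum_jE[d_j^2]\le T+NB. \tag{9}$$

*Light and heavy cells.* Put
$$\nu_j=P(Y_j\ne0\mid U_{>j},W),\qquad \beta=\frac{\varepsilon^2T}{T+NB}.$$
Call cell $j$ *light* if $\nu_j\le\beta$, and *heavy* otherwise.

We have $E\nu_j\le T/M$. An unmarked sample that is alone in its cell makes the corresponding $Y_j$ nonzero. Since $M/T\to\infty$,
$$T\ge\sum_jE\nu_j\ge(1-\eta_0)(1-T/M)\,T\ge(1-\varepsilon)T. \tag{10}$$

*The cost of heavy cells.* Let $\nu_j^0=P(Y_j\ne0\mid U_{>j},W_0)$. Given $(U_{>j},W_0)$, the cells of the remaining unmarked samples are uniform on $\{1,\dots,j\}$. So $\nu_j^0\le T/j$.

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing, the chain rule and (8) give
$$\sum_jE\,\mathrm{kl}(\nu_j,\nu_j^0)\le\sum_jI(U_j;\Pi\mid U_{>j},W_0)\le B\ln2.$$
Now use $\mathrm{kl}(a,b)\ge a\ln\frac{a}{eb}$. For a heavy cell with $j\ge\varepsilon M$, it gives $\mathrm{kl}(\nu_j,\nu_j^0)\ge\ell\,\nu_j$, where
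$$\ell=\ln\frac{\varepsilon^3M}{e(T+NB)}=(1-o(1))\ln(n/T).$$
The last equality uses $n/(16K)\le M\le n$ and $B\le T\log_2(n/T)$.

The cells with $j<\varepsilon M$ contribute at most $\varepsilon T$ to $\sum_jE\nu_j$. Therefore
$$\sum_jE[\nu_j\mathbf 1_{\rm heavy}]\le\varepsilon T+\frac{B\ln2}{\ell}\le m+2\varepsilon T.$$
Combining this with (10),
$$\sum_jE[\nu_j\mathbf 1_{\rm light}]\ge T-m-3\varepsilon T. \tag{11}$$

*The loss in light cells.* If $Y$ is integer-valued and $Y'$ is an independent copy, then
$$\operatorname{Var}(Y)=\tfrac12E(Y-Y')^2\ge P(Y\ne0)P(Y=0).$$
So $\operatorname{Var}(Y_j\mid U_{>j},W)\ge(1-\beta)\nu_j\mathbf 1_{\rm light}$. By Cauchy–Schwarz, (9) and (10),
$$\sum_jE[d_j\nu_j\mathbf 1_{\rm light}]\le\sqrt{(T+NB)\,\beta T}=\varepsilon T.$$
Substituting these two bounds and (11) into (6) gives
$$L_v\ge(1-\beta)\big(\rho(1-\rho)(T-m-3\varepsilon T)-4\varepsilon T\big).$$
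The lemma follows because $\rho(1-\rho)\le1/4$ and $\beta\le\varepsilon$. ∎

### C.5 Small State Spaces

**Lemma 6.** Under the conditions of Theorem 2(b), with $n\le T$, we have $L_v\ge\rho(1-\rho)T-5\varepsilon T$.

*Proof.* Here $M\le T$, $M\to\infty$ and $B=o(M)$. This time we mark whole cells.

*The decoupling.* Let $c_j$ be the number of samples of agent $v$ in cell $j$. Let $Q_{j,a}$ be the law of $c_j$ independent signs of mean $a$. Given the table and all the $J_t$, the signs in cell $j$ have law $Q_{j,a}$ with $a=\eta_{k(j)}h_j$.

The probability of each sign vector is log-concave in $a$. So for all $|a|\le\eta_0$,
$$Q_{j,a}\ge\min\{Q_{j,\eta_0},Q_{j,-\eta_0}\}=(1-p_j)Q_j^*,$$
where $Q_j^*$ is a probability law and $p_j=\mathrm{TV}(Q_{j,\eta_0},Q_{j,-\eta_0})$. Taking $a=0$ shows that $Q_j^*$ is within distance $p_j$ of the uniform law. Pinsker's inequality gives $p_j\le2\eta_0\sqrt{c_j}$, and hence
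$$E[p_j]\le2\eta_0\sqrt{T/M}\le2/\sqrt{\varepsilon M}=o(1).$$

Given the counts, mark each cell $j$ independently with probability $p_j$. Draw the signs of an unmarked cell from $Q_j^*$. Draw those of a marked cell from $\big(Q_{j,a}-(1-p_j)Q_j^*\big)/p_j$. This produces the correct law.

Let $W_0$ consist of $\zeta_v$, the shared samples, all the pairs $(J_t,z_t)$, the marks, and the signs in marked cells. Let $U_j$ be the sign vector of cell $j$ if the cell is unmarked, and empty otherwise. Let $Y_j$ be its sum. This is a decoupling, and the $U_j$ are independent given $W_0$.

*Most cells are good.* The marked signs depend on $h$ only through its entries in marked cells, and each entry takes at most $N+1$ values. Thus
$$I(h;W_0\mid\zeta_v)\le1/\varepsilon+\ln(N+1)\sum_jE[p_j]=o(M).$$
By (7), $\sum_jE[d_j^2]=o(M)$.

Let $d_j'$ be the total variation distance between the law of $U_j$ given $(U_{>j},W)$ and its law given $W_0$. Pinsker's inequality, the chain rule and (8) give $\sum_jE[d_j'^2]\le B=o(M)$.

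Call cell $j$ *good* if it is unmarked and $p_j,d_j,d_j'\le\varepsilon^2$, and *bad* otherwise. By Markov's inequality, the expected number of bad cells is $o(M)$. Since $M\le T$, we have $E[c_j^2]\le2(T/M)^2$. Cauchy–Schwarz then gives
$$\sum_jE[c_j\mathbf 1_{\rm bad}]=o(T).$$

*The loss in good cells.* In a good cell, the law of $U_j$ given $(U_{>j},W)$ is within $2\varepsilon^2$ of uniform. So the difference of two conditionally independent copies of $Y_j$ can be coupled with a sum $\Sigma$ of $2c_j$ fair signs, with failure probability at most $4\varepsilon^2$. Since $E[\Sigma^2]=2c_j$ and $E[\Sigma^4]\le12c_j^2$,
$$\operatorname{Var}(Y_j\mid U_{>j},W)\ge\tfrac12\Big(2c_j-\sqrt{48\varepsilon^2c_j^2}\Big)\ge(1-4\varepsilon)c_j.$$
Now (6) gives
$$L_v\ge\big(\rho(1-\rho)-4\varepsilon^2\big)_+(1-4\varepsilon)\big(T-o(T)\big),$$
which implies the lemma. ∎

### C.6 Completing the Proof

Let $m$ be as in the statement in part (a), and let $m=0$ in part (b). Note that
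$$\rho T_0+N\big(\rho T-\rho(1-\rho)(T-m)\big)=\rho\,T_{\rm eff}(m).$$
Lemma 3, together with Lemma 5 or Lemma 6, therefore gives for every $\eta$
$$E_\zeta\mathcal F(\zeta,\eta)\le\rho\,T_{\rm eff}(m)+5(\varepsilon+\eta_0)(T_0+NT).$$
Since $\mathcal F\ge0$, conditioning on a typical table multiplies this bound by at most $1+o(1)$.

Fix a typical table. By (5), rescaling the coordinates of $\hat\theta$ gives an estimator $\hat\eta$ with
$$\|\hat\theta-\theta^*\|^2\ge\frac{(1-\varepsilon)^4\sigma^2\rho^2}{(1-\gamma)^2}\,\|\hat\eta-\eta\|^2.$$
This remains valid if $\hat\theta$ depends on the table.

Apply (3), and then average over typical tables using Jensen's inequality. Since $K/(1-\gamma)=\kappa$ and $\rho\sigma^2=\bar\sigma^2$, the Bayes risk is at least
$$\frac{(1-o(1))(1-\varepsilon)^4\,\kappa^2\bar\sigma^2\rho}{\rho\,T_{\rm eff}(m)+(5\varepsilon+5\eta_0+10K\varepsilon)(T_0+NT)}.$$
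Finally, $T_{\rm eff}(m)\ge\rho(T_0+NT)$ and $\eta_0\to0$. Hence
$$\liminf_{T\to\infty}\ \frac{T_{\rm eff}(m)\,\mathcal R(T_0,T,n,B)}{\kappa^2\bar\sigma^2}\ge\frac{(1-\varepsilon)^4}{1+(5+10K)\varepsilon/\rho^2}.$$
Letting $\varepsilon\to0$ proves both parts. ∎

## D Proofs of the Corollaries

Take $\varepsilon=T^{-1/8}$ in Theorem 1. If each agent forwards $m'$ samples, the error of Algorithm 1, including rounding, is then at most $(1+o(1))\kappa^2\bar\sigma^2/T_{\rm eff}(m')$.

**Proof of Corollary 1.** In case (b), take $m'=0$.

In case (a), for $1\le m'\le T\le n$ and large $T$, step 1 costs at most
$$1+m'\log_2(2en/m')\le m'\log_2(n/T)+3T$$
bits per agent. So the budget allows
$$m'=\min\Big\{T,\ \Big\lfloor\frac{(B-B_0-3T)_+}{\log_2(n/T)}\Big\rfloor\Big\}=m-o(T).$$
Thus $T_{\rm eff}(m')=(1-o(1))T_{\rm eff}(m)$, which matches Theorem 2. Setting $T_0=T$ gives the formula for the speedup. ∎

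**Proof of Corollary 2.** In the perturbed instances of Section C.1, every transition with a nonzero reward has probability at least $(1-\lambda)(1-\eta_0)/(4M)\ge1/(2n)$. These instances therefore belong to the restricted class. An agent who knows $r_v$ can simulate one who only observes it, so the proof of Theorem 2(b) applies. It bounds the speedup by $1+N\rho+o(1)$ when $B=o(n)$. Algorithm 1 with $m'=0$ attains this bound using only observed rewards.

For any $B$, Section C.6 with the trivial bound $L_v\ge0$ bounds the speedup by $1+N+o(1)$. To attain it, let each agent post the histogram of its private samples, using at most $n\lceil\log_2(T+1)\rceil$ bits. Run Algorithm 1 with $m'=T$, where each agent reads its rewards from the shared samples and assigns reward zero to transitions absent from them.

All reward functions are recovered correctly, except with probability at most $ne^{-T/(2n)}\le T^{-2}$. The output lies in $[-1,1]^K$, so this event adds only $O(T^{-2})$ to the mean squared error. ∎
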